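# The Cost of Removing a Vertex in the Axioms for Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Zohar characterize the reliability score of a directed graph using an axiom that removes a vertex and rewires its neighbors. We show that no function satisfies their axioms, and we determine, to within one term, what a correct removal axiom costs. We consider rules that change only the neighborhood of a non-failing vertex, add no vertices, and write reliability as a linear combination that is exact in every surrounding graph.

Let the vertex have in-degree $a\ge1$ and out-degree $b\ge1$, and let $d=\min(a,b)$. We construct a rule with $2d$ terms, which yields a correct characterization of reliability. For the lower bounds, suppose that the incoming and outgoing neighbors are disjoint and do not fail. Then, for almost all edge weights, every rule has at least $2d$ terms if $a\ne b$, and at least $2d-1$ terms if $a=b$. Under the same assumptions, a rule with non-negative coefficients has at least $(2^a-a-1)(2^b-b-1)$ terms.

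## 1 Introduction

An axiomatic characterization explains a link prediction function through the local changes that determine its value. Cohen and Zohar (2015) give such characterizations for weighted distance, the Katz score, hitting time and reliability. The last of these, their Theorem 4.2, rests on a property called RemV. For a vertex $y$ that does not fail, RemV says that the score is unchanged when each path $x\to y\to z$ is replaced by an edge $x\to z$ of the same probability.

Two such paths may share an edge, whereas the edges that replace them fail independently. This discrepancy makes the axioms inconsistent. The natural question is how far the idea can be rescued. One might choose better weights, or combine several rewired graphs. Conditioning on every edge at $y$ works, but uses exponentially many graphs. We ask for the smallest number that works.

For undirected graphs, the factoring theorem (Moskowitz 1958; Satyanarayana and Chang 1983) gives linearly many terms: contract $y$ along its first surviving edge. In a directed graph, contraction creates paths that did not exist. Exact reductions are known for directed vertices with two neighbors (Agrawal and Satyanarayana 1984). The same difficulty arises for the directed Tutte polynomial of Awan and Bernardi (2020), whose deletion–contraction recurrence applies to pairs of opposite edges.

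Other work replaces a subnetwork by a single network. This includes approximate wye–delta transformations (Lehman 1963), exact three-terminal transformations that use a central vertex (Rosenthal and Frisque 1977), and the impossibility of simulating a failing vertex by failing undirected edges (Gladkov and Zimin 2024). The #P-hardness of reliability (Valiant 1979) is evidence against one-term rules, as Traldi (2002) explains for plane graphs. It says nothing against rules with two terms, since iterating those takes exponential time. We know of no earlier removal rule with polynomially many terms for arbitrary directed vertices, and of no earlier lower bound that grows with the degree.

Our contributions concern a non-failing vertex with in-degree $a\ge1$ and out-degree $b\ge 1$. Let $d=\min(a,b)$.

- We give an explicit removal rule with $2d$ terms. Every term is an ordinary probabilistic graph, although some coefficients are negative. The rule gives a correct characterization of reliability.
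- We show that no local rule does better when the two neighborhoods are disjoint, the neighbors do not fail, and the edge weights are generic. The only possible exception is a saving of one term when $a=b$.
- Under the same assumptions, we show that rules with non-negative coefficients need $(1-o(1))2^{a+b}$ terms as $a,b\to\infty$. Already at out-degree two they need $2^a-a-1$ terms, whereas four signed terms suffice.

The proofs use the node partition formula of Buzacott (1987). Comparing linear combinations of graph fragments in all surroundings follows Freedman, Lovász, and Schrijver (2007). The main lower bound adapts the substitution method for tensor rank (see Bürgisser, Clausen, and Shokrollahi 1997).

## 2 Formal Framework

**Graphs.** A graph $G$ is simple and directed, with vertex weights $\nu_G$ and edge weights $\varepsilon_G$ in $[0,1]$. Each vertex and edge survives independently, with probability equal to its weight. We write $q_G(s,t)=1-\varepsilon_G(s,t)$, with $q_G(s,t)=1$ for a missing edge. Whenever parallel edges arise, we merge them by multiplying their values of $q$. We write $G_{-y}$ for $G$ with the vertex $y$ deleted. Scores are considered only for pairs $u\ne v$.

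**Function 2.1** (Reliability). *The score $\mathrm{rlbty}(G,u,v)$ is the probability that some path from $u$ to $v$ survives, where the weight of $u$ is taken to be 1.*

**Stars and Contexts.** A *star* $S$ has a center $y$ of weight 1, and all its edges are incident to $y$. The incoming neighbors of $y$ form a set $X$ of size $a\ge1$, and its outgoing neighbors form a set $Z$ of size $b\ge1$. The vertices of $T=X\cup Z$ are the *terminals*, and $d=\min(a,b)$. Let $A\subseteq X$ be the random set of vertices whose edges into $y$ survive, and let $B\subseteq Z$ be the corresponding set for edges out of $y$. For $D\subseteq T$, put

$$\alpha(D)=P(A\cap D=\emptyset),\qquad \beta(D)=P(B\cap D=\emptyset).$$

A star is *plain* if $X\cap Z=\emptyset$, all terminals have weight 1, and all edge weights lie in $(0,1)$. A plain star is *generic* if $\alpha(X')\ne\beta(Z')$ for all nonempty $X'\subseteq X$ and $Z'\subseteq Z$ of equal size. Almost all edge weights are generic. One example is weight $1/2$ on incoming edges and $1/3$ on outgoing edges.

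A *context* is a graph $C$ that contains $T$ but not $y$, together with two of its vertices $u\ne v$. If $u$ is a terminal, we require its weight in $S$ to be 1. When $H$ is either $S$ or a graph on $T$, we write $C+H$ for the union, with the terminals taking their weights from $H$.

**Weak Orders.** A *weak order* $\pi$ of a set is a partition into nonempty levels, listed from lowest to highest. We write $|\pi|$ for the number of levels. A pair $(s,t)$ *ascends*, written $s<_\pi t$, if $s$ is on a lower level than $t$. For a weak order $\pi$ of some of the vertices of $H$, define

$$m_H(\pi)=\prod_{s<_\pi t}q_H(s,t).$$

We call any function of this form, with all $q$ in $[0,1]$, a *mesh*. Its counterpart for a star and a weak order $\pi$ of a set $U$ is

$$\Phi_U(\pi)=P\big(\text{no pair in }(A\cap U)\times(B\cap U)\text{ ascends in }\pi\big).$$

Meshes and $\Phi_U$ equal 1 on the order with a single level.

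## 3 Vertex Removal Axioms

**The Original Properties.** We use two of the properties of Cohen and Zohar (2015) unchanged. The property *0-PG* concerns graphs on $\{u,v\}$. It prescribes the score 0 if there is no edge, and $\varepsilon_G(u,v)\nu_G(v)$ if $(u,v)$ is the only edge. The property *$\Upsilon_{\rm spath}$-Rel* allows us to discard everything, other than $u$ and $v$, that lies on no simple path from $u$ to $v$.

Their third property uses the graph $G_y$. It is obtained from $G_{-y}$ by adding an edge $(x,z)$ of weight $\varepsilon_G(x,y)\varepsilon_G(y,z)$ for each path $x\to y\to z$ with $x\neq z$.

**Property 1. REMOVING VERTICES: (RemV).** For all $y\ne u,v$,

$$f(G,u,v)=(1-\nu_G(y))\,f(G_{-y},u,v)+\nu_G(y)\,f(G_y,u,v).$$

**Removal Rules.** The first summand correctly accounts for the failure of $y$. We therefore ask what can stand in place of $f(G_y,u,v)$, and state the question as a template.

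**Property 2. REMOVAL RULE.** Let $S$ be a star, let $H_1,\dots,H_r$ be graphs on $T$, and let $c_1,\dots,c_r$ be real numbers. They form a *removal rule for $S$ with $r$ terms* if, in every context,

$$\mathrm{rlbty}(C+S,u,v)=\sum_{k=1}^r c_k\,\mathrm{rlbty}(C+H_k,u,v).$$

The graphs and coefficients may depend on $S$ in any way. In particular, the graphs may join any two terminals and may change terminal weights.

**Hubs.** Our rule lets one outgoing neighbor, the *hub*, take over the edges of $y$. This creates false paths through the hub. To cancel them, we use each hub except the last twice, with opposite signs and with different links to the other outgoing neighbors.

Let $z_1,\dots,z_b$ be the outgoing neighbors of $y$ in $G$. Put $p_j=\varepsilon_G(y,z_j)$ and $\nu_j=\nu_G(z_j)$, taking $\nu_j=1$ if $z_j=u$. Let $N=2b-1$, and define

$$\sigma_j(\tau)=\frac{p_j\,\tau(N-\tau)}{(\tau-2j+1)(\tau-2j)}\quad(j<b),\qquad \sigma_b(\tau)=\frac{p_b\,\tau}{N-\tau}.$$

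For $1\le k\le N$, let $h(k)=\lceil k/2\rceil$, and let $\sigma_{kj}=\sigma_j(k)$ for $j\ne h(k)$. These numbers are non-negative, since their numerators are non-negative and their denominators are positive. Also put $\sigma_{0j}=-p_j$, and

$$\gamma_k=(-1)^{k+1}(N-k)\,p_{h(k)}\quad(1\le k<N),\qquad \gamma_N=p_b.$$

For $0\le k\le N$, the graph $G^k$ is obtained from $G_{-y}$ as follows.

1. If $k\ge1$, the hub is $z=z_{h(k)}$. It receives weight 1 and all the edges of $y$, with their weights and directions. Self-edges are dropped. The graph $G^0$ has no hub.
2. If $k\ge1$, then for each $j\ne h(k)$ we add both $(z,z_j)$ and $(z_j,z)$, each with weight $\sigma_{kj}/(1+\sigma_{kj})$.
3. Each $z_j$ other than the hub receives weight $\nu_j(1+\sigma_{kj})/(1+\nu_j\sigma_{kj})$, where $0/0$ is read as 1.

All weights lie in $[0,1]$, and vertices of weight 1 keep that weight. The coefficients are

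$$c_0=\prod_j(1-\nu_jp_j),\qquad c_k=\gamma_k\,\nu_{h(k)}\prod_{j\ne h(k)}(1+\nu_j\sigma_{kj})\quad(k\ge1).$$

If $y$ is a sink, we use only $G^0=G_{-y}$, with $c_0=1$.

**Property 3. REMOVING THROUGH HUBS: (HubV).** The function $f$ is finite, and for all $y\ne u,v$,

$$f(G,u,v)=(1-\nu_G(y))\,f(G_{-y},u,v)+\nu_G(y)\sum_k c_k\,f(G^k,u,v).$$

For example, let $b=2$ and $p_1=p_2=1/2$, with all vertex weights 1. Apart from the incoming edges of $y$, which move to the hub, the four terms are as follows.

| $k$ | $c_k$ | hub | added weight on $(z_1,z_2)$ | added weight on $(z_2,z_1)$ |
|---|---|---|---|---|
| 0 | $1/4$ | none | 0 | 0 |
| 1 | $5/4$ | $z_1$ | $3/5$ | $1/5$ |
| 2 | $-1$ | $z_1$ | $3/4$ | $1/2$ |
| 3 | $1/2$ | $z_2$ | 0 | $1/2$ |

Weighted by the coefficients, each of the last two columns sums to zero.

## 4 Characterizing Reliability and Its Removal Rules

We first state the four results, and then prove them in order.

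**Theorem 4.1.** *No link prediction function satisfies both 0-PG and RemV on all graphs with independent probabilistic weights.*

**Theorem 4.2.** *Every star has a removal rule with $2d$ terms. Moreover, on pairs $u\neq v$, exactly one function satisfies 0-PG, HubV and $\Upsilon_{\rm spath}$-Rel, namely* rlbty.

**Theorem 4.3.** *Every removal rule for a generic star has at least $2d$ terms if $a\ne b$, and at least $2d-1$ terms if $a=b$.*

Some exception for equal degrees is necessary, since the series reduction has one term when $a=b=1$.

**Theorem 4.4.** *Every removal rule with non-negative coefficients for a plain star has at least $(2^a-a-1)(2^b-b-1)$ terms.*

Conditioning on $A$ and $B$ gives a non-negative rule with $2^{a+b}$ terms. Hence Theorem 4.4 is asymptotically tight as $a,b\to\infty$.

### The Original Axioms

*Proof of Theorem 4.1.* Take vertices $u,x,y,v$ of weight 1. Give $(u,x)$ weight $1/2$, and give $(x,y)$, $(x,v)$ and $(y,v)$ weight 1. No removal creates an edge into $u$, so RemV and 0-PG give finite scores to all graphs that arise. We may therefore drop terms with coefficient 0.

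Removing $y$ and then $x$ leaves an edge $(u,v)$ of weight $1/2$. Removing $x$ first creates edges $(u,y)$ and $(u,v)$ of weight $1/2$, and removing $y$ then leaves an edge $(u,v)$ of weight $3/4$. By 0-PG, the score is both $1/2$ and $3/4$. ∎

### The Construction

We include a short proof of the node partition formula, because we apply it to dependent edges.

**Lemma 4.5** (Buzacott 1987). *Let $R$ be a random directed graph on a fixed vertex set that contains $u\neq v$. Then*

$$P(u\text{ does not reach }v)=\sum_\pi(-1)^{|\pi|}P(\text{no edge of }R\text{ ascends in }\pi),$$

*where $\pi$ ranges over the weak orders of the vertex set with at least two levels, with $u$ in the lowest and $v$ in the highest.*

*Proof.* It suffices to treat a fixed $R$. Call a set *closed* if it contains $u$, omits $v$, and has no outgoing edge. Taking proper initial segments identifies the orders without ascending edges with the nonempty chains of closed sets. A chain of $\ell$ sets has sign $(-1)^{\ell+1}$.

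If $u$ reaches $v$, there are no closed sets. Otherwise, the set $K$ of vertices reachable from $u$ is the least closed set. Adding or deleting $K$ then pairs off all nonempty chains with opposite signs, except for $\{K\}$, which contributes 1. ∎

The next identity is the reason for the choice of $\sigma_j$. Its two poles are adjacent, so it is negative at no other integer from 1 to $N$, even though it tends to $-p_j$ at infinity.

**Lemma 4.6.** *For every $J\subseteq\{1,\dots,b\}$,*

$$1-\prod_{j\in J}(1-p_j)=\sum_{k\ge1:\ h(k)\in J}\gamma_k\prod_{j\in J\setminus\{h(k)\}}(1+\sigma_{kj}).$$

*Proof.* Let $F(\tau)=\prod_{j\in J}(1+\sigma_j(\tau))$. Then $F(0)=1$ and $F(\infty)=\prod_{j\in J}(1-p_j)$. The function $\sigma_j$ has at most simple poles, located at the integers $k\in\{1,\dots,N\}$ with $h(k)=j$. Its residue at such a $k$ is $-k\gamma_k$. Different factors have disjoint poles, so partial fractions give

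$$F(\tau)=F(\infty)+\sum_{k:\ h(k)\in J}\frac{-k\gamma_k}{\tau-k}\prod_{j\in J\setminus\{h(k)\}}(1+\sigma_{kj}).$$

Now set $\tau=0$. ∎

*Proof of Theorem 4.2.* We first show that rlbty satisfies HubV. This is clear if $y$ is a sink. Otherwise, after conditioning on $y$, we may assume $\nu_G(y)=1$. We prove the identity for the probability that a path from $u$ to $v$ survives together with both endpoints, using the actual vertex weights in the construction. Taking $\nu_G(u)=1$ then gives the identity for rlbty.

Let $U$ be a set of vertices not containing $y$, and let $J=\{j:z_j\in U\}$. Let $P(U)$ and $P_k(U)$ be the probabilities that $U$ is the set of surviving vertices in $G_{-y}$ and in $G^k$. The new vertex weights were chosen so that

$$c_kP_k(U)=g_kP(U),\tag{1}$$

where $g_0=\prod_{j\in J}(1-p_j)$ and, for $k\ge1$,

$$g_k=\begin{cases}\gamma_k\prod_{j\in J\setminus\{h(k)\}}(1+\sigma_{kj})&h(k)\in J,\\0&h(k)\notin J.\end{cases}$$

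Fix a weak order $\pi$ of $U$. For a level $L$, let $J_L=\{j:z_j\in L\}$. Let $w(L)$ be the probability that $A$ has no element below $L$ and $B$ has no element above $L$. Splitting according to the highest level that meets $B$, if there is one, gives

$$\Phi_U(\pi)=g_0+\sum_L w(L)\Big(1-\prod_{j\in J_L}(1-p_j)\Big).\tag{2}$$

Suppose that the hub of $G^k$ lies in $L$. The edges added in step 1 contribute the factor $w(L)$ to $m_{G^k}(\pi)$. Those added in step 2 contribute $(1+\sigma_{kj})^{-1}$ for each $j\in J\setminus J_L$, since exactly one of the two opposite edges ascends. Therefore

$$g_k\,m_{G^k}(\pi)=m_{G_{-y}}(\pi)\,w(L)\,\gamma_k\prod_{j\in J_L\setminus\{h(k)\}}(1+\sigma_{kj}).$$

Summing over $k$, applying Lemma 4.6 to each $J_L$, and using (2), we obtain

$$\sum_{k=0}^N g_k\,m_{G^k}(\pi)=m_{G_{-y}}(\pi)\,\Phi_U(\pi).\tag{3}$$

In particular, the order with one level gives $\sum_k g_k=1$.

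Replacing $y$ by the random edges $(A\cap U)\times(B\cap U)$ preserves reachability within $U$. The right side of (3) is the probability that the resulting graph has no ascending edge. Let $R(U)$ and $R_k(U)$ be the probabilities of a surviving path in $G$ and $G^k$ when $U$ is the set of surviving vertices other than $y$. If $u,v\in U$, Lemma 4.5 gives $R(U)=\sum_k g_kR_k(U)$. Otherwise both sides are zero. Multiplying by $P(U)$, using (1) and summing over $U$ proves HubV.

The changes that produce $G^k$, and the coefficients $c_k$, depend only on the star at $y$. We thus have a removal rule with $2b$ terms. Reversing all edges and exchanging $u$ with $v$ gives one with $2a$ terms.

Finally, rlbty clearly satisfies 0-PG and $\Upsilon_{\rm spath}$-Rel. These two properties determine the score on graphs with two vertices. HubV expresses every other score through graphs with fewer vertices, so uniqueness follows by induction. ∎

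### The Lower Bound

We begin by showing that every rule gives an identity between functions of weak orders.

**Lemma 4.7.** *Every removal rule for a plain star satisfies*

$$\Phi_T=\sum_{k=1}^r c_k'\,m_{H_k},\qquad\text{where } c_k'=c_k\prod_{t\in T}\nu_{H_k}(t).$$

*Proof.* Let $u,v$ be new vertices of weight 1. Let $C$ be the complete directed graph on $T\cup\{u,v\}$, and regard the numbers $q_C(s,t)$ as variables. Conditioning on the set $U$ of surviving terminals, Lemma 4.5 gives

$$\mathrm{rlbty}(C+H_k,u,v)=1-\sum_{U\subseteq T}P_{H_k}(U)\sum_\pi(-1)^{|\pi|}\,m_C(\pi)\,m_{H_k}(\pi|_U).$$

Here $\pi$ ranges over the orders of $U\cup\{u,v\}$ specified in that lemma. The same formula holds for $C+S$, with $U=T$ only and with $\Phi_T$ in place of $m_{H_k}$.

Each $m_C(\pi)$ is a non-constant monomial that lists the ascending pairs of $\pi$. Every element of $U$ is above $u$ or below $v$, so this monomial determines both $U$ and $\pi$. The rule is thus an identity between polynomials, and we may compare coefficients. The orders with $U=T$, with $u$ alone at the bottom and $v$ alone at the top, give the claim. ∎

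Until the end of the proof of Theorem 4.3, fix a generic star. A *representation* of a nonempty set $U\subseteq T$ is an identity

$$\Phi_U=c_0+\sum_{i=1}^n c_im_i$$

with real coefficients and meshes $m_i$ on $U$. Let $\rho(U)$ be the least possible $n$. Reversing all edges and all orders exchanges the roles of $X$ and $Z$, and we use this symmetry freely.

Suppose that $U$ is the disjoint union of nonempty sets $W$ and $D$. Given weak orders $\pi$ of $W$ and $\delta$ of $D$, let $\pi\oplus\delta$ place all of $D$ above all of $W$. No pair of $A\times B$ ascends from $W$ to $D$ exactly when $A\cap W=\emptyset$ or $B\cap D=\emptyset$. Inclusion–exclusion, for this order and for the opposite placement, gives

$$\begin{aligned}\Phi_U(\pi\oplus\delta)&=\beta(D)\,\Phi_W(\pi)+\alpha(W)\big(\Phi_D(\delta)-\beta(D)\big),\\ \Phi_U(\delta\oplus\pi)&=\alpha(D)\,\Phi_W(\pi)+\beta(W)\big(\Phi_D(\delta)-\alpha(D)\big).\end{aligned}\tag{4}$$

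For a mesh $m_i$ with parameters $q_i$, put $\kappa_i(W,D)=\prod_{s\in W,\,t\in D}q_i(s,t)$. Then $m_i(\pi\oplus\delta)=\kappa_i(W,D)\,m_i(\pi)\,m_i(\delta)$.

Choose real $\lambda,\mu$ with $\lambda\beta(D)+\mu\alpha(D)=1$. Adding $\lambda$ times a representation at $\pi\oplus\delta$ to $\mu$ times the same representation at $\delta\oplus\pi$ yields

$$\Phi_W(\pi)=e(\delta)+\sum_{i=1}^n c_i\big(\lambda\kappa_i(W,D)+\mu\kappa_i(D,W)\big)\,m_i(\delta)\,m_i(\pi),\tag{5}$$

where $e(\delta)$ does not depend on $\pi$. For each $\delta$, this is a representation of $W$ by the restrictions of the same meshes. In particular, $\rho(W)\le\rho(U)$.

There are two ways to make a term of (5) vanish. We say that $m_i$ is *balanced at $D$* if

$$\kappa_i(W,D)>0\quad\text{and}\quad\frac{\kappa_i(D,W)}{\kappa_i(W,D)}=\frac{\alpha(D)}{\beta(D)}.$$

A *couple* is a set $\{x,z\}$ with $x\in X$ and $z\in Z$. We say that $m_i$ *uses* this couple if $q_i(x,z)<1$.

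**Lemma 4.8.** *Consider a representation of $U=W\cup D$ with $n$ meshes.*

1. *If some mesh is unbalanced at $D$, then $\rho(W)\le n-1$.*
2. *If $D$ is a couple, then some mesh uses $D$, and $\rho(W)\le n-1$.*
3. *If $D$ is a couple, $m_l$ uses $D$, and $m_k$ is unbalanced at $D$ for some $k\ne l$, then $\rho(W)\le n-2$.*

*Proof.* If $m_k$ is unbalanced, the vector $(\kappa_k(W,D),\kappa_k(D,W))$ is either zero or linearly independent of $(\beta(D),\alpha(D))$. In both cases we can choose $\lambda,\mu$ so that term $k$ of (5) vanishes for every $\delta$. This proves part 1.

Let $D=\{x,z\}$. Let $\delta_0$ be its order with one level, and let $\delta_1$ be the order $x<z$. By (4), the values of $\Phi_U$ at $\pi\oplus\delta_0$ and $\pi\oplus\delta_1$ differ. So some mesh $m_l$ has $q=q_l(x,z)<1$. Take (5) at $\delta_1$, subtract $q$ times (5) at $\delta_0$, and divide by $1-q$. The result is a representation of $W$ in which term $l$ vanishes, which proves part 2.

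This last operation works for any mesh that uses $D$ and any admissible $\lambda,\mu$. Combining it with the choice from part 1 proves part 3. ∎

The following conservation law supplies the unbalanced meshes. It is the only step that needs the star to be generic rather than plain.

**Lemma 4.9.** *Suppose that $U$ is partitioned into couples $D_1,\dots,D_n$, where $n\ge2$. Then every mesh on $U$ is unbalanced at some $D_j$.*

*Proof.* We have

$$\prod_j\kappa(D_j,U\setminus D_j)=\prod_j\kappa(U\setminus D_j,D_j),$$

because both sides are the product of $q(s,t)$ over all ordered pairs from different couples. If the mesh were balanced at every $D_j$, both sides would be positive and their ratio would be $\alpha(U)/\beta(U)$. For a generic star this ratio is not 1. ∎

**Lemma 4.10.** *If $U$ consists of $n\ge1$ elements of $X$ and $n$ elements of $Z$, then $\rho(U)\ge2n-1$.*

*Proof.* For $n=1$, the function $\Phi_U$ is not constant.

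Let $n=2$, and suppose that $U$ has a representation with two meshes $m_1,m_2$, possibly with zero coefficients. By Lemma 4.8(3) and the case $n=1$, if one mesh is unbalanced at a couple, then the other does not use that couple. By Lemma 4.8(2), the unbalanced mesh is then the only user of the couple.

Apply Lemma 4.9 to both meshes and to both partitions of $U=\{x_1,x_2,z_1,z_2\}$ into couples. It follows that every couple has exactly one user, and that disjoint couples have different users. The user of $\{x_1,z_2\}$ therefore differs from the user of $\{x_1,z_1\}$ or from that of $\{x_2,z_2\}$. By symmetry, we may assume that there are $x,z,z'$ such that only $m_1$ uses $\{x,z\}$ and only $m_2$ uses $\{x,z'\}$.

Restrict the representation to $\{x,z,z'\}$ using (5), and call the new coefficients $c_0,c_1,c_2$. Let $\theta,p,p'$ be the weights of $(x,y)$, $(y,z)$ and $(y,z')$. Subtracting the value at the order $z'<x<z$ from the value at $z'<\{x,z\}$ gives

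$$\theta p=c_1\big(1-q_1(x,z)\big)\,q_1(z',x)\,q_1(z',z).$$

The left side is positive and the last two factors lie in $[0,1]$, so $c_1(1-q_1(x,z))\ge\theta p$. In the same way, $c_2(1-q_2(x,z'))\ge\theta p'$. Subtracting the value at $x<\{z,z'\}$ from the value at the order with one level now gives

$$\theta(p+p'-pp')=c_1\big(1-q_1(x,z)\big)+c_2\big(1-q_2(x,z')\big)\ge\theta(p+p').$$

This is impossible, so $\rho(U)\ge3$.

Let $n\ge3$. Take a representation with $\rho(U)$ meshes, and partition $U$ into $n$ couples. By Lemma 4.8(2) and induction, $\rho(U)\ge2n-2>n$. By Lemma 4.9 and the pigeonhole principle, two meshes are unbalanced at the same couple $D$. Some mesh $m_l$ uses $D$, and at least one of the two unbalanced meshes has an index other than $l$. Lemma 4.8(3) and induction give

$$\rho(U)\ge\rho(U\setminus D)+2\ge2n-1.\qquad∎$$

*Proof of Theorem 4.3.* By Lemma 4.7, a rule with $r$ terms gives a representation of $T$ with $r$ meshes and with $c_0=0$. Since $\rho$ is monotone, Lemma 4.10 gives $r\ge2d-1$.

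Now let $a\ne b$, say $a>b$. Choose $x\in X$ and let $W=T\setminus\{x\}$. Suppose that every mesh is balanced at $\{x\}$. Since $c_0=0$ and $\beta(\{x\})=1$, we then have $\Phi_T(x\oplus\pi)=\alpha(\{x\})\,\Phi_T(\pi\oplus x)$ for every order $\pi$ of $W$. However, (4) gives

$$\Phi_T(x\oplus\pi)-\alpha(\{x\})\,\Phi_T(\pi\oplus x)=\beta(W)\big(1-\alpha(\{x\})\big)>0.$$

So some mesh is unbalanced at $\{x\}$, and $\rho(W)\le r-1$ by Lemma 4.8(1). The set $W$ still contains at least $d$ elements of each of $X$ and $Z$. Hence $r-1\ge2d-1$. ∎

### Non-negative Coefficients

*Proof of Theorem 4.4.* By Lemma 4.7, after discarding zero terms, $\Phi_T=\sum_k c_k'm_{H_k}$ with all $c_k'>0$. The order with one level shows that $\sum_kc_k'=1$. Choose $k$ with probability $c_k'$, and let $R$ contain each edge of $H_k$ independently with probability equal to its weight. For every weak order of $T$, the sets $R$ and $A\times B$ are then equally likely to have no ascending pair. We show in three steps that they have the same distribution.

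First, every pair of distinct terminals outside $X\times Z$ ascends in some order that puts all of $Z$ below all of $X$. Such an order has $\Phi_T=1$. Hence $R\subseteq X\times Z$ with probability 1.

Second, take $x\ne x'$ in $X$ and $z\ne z'$ in $Z$. Put the rest of $Z$ at the bottom and the rest of $X$ at the top. Between them, put $\{x,z\}$ below $\{x',z'\}$, with each couple either tied or ascending. In these four orders, the ascending pairs of $X\times Z$ are $(x,z')$ together with any chosen subset of $\{(x,z),(x',z')\}$. By inclusion–exclusion, the probability

$$P\big((x,z)\in R,\ (x',z')\in R,\ (x,z')\notin R\big)$$

equals the corresponding probability for $A\times B$, which is zero. Thus $R$ is a product set with probability 1.

Third, let $X'\subseteq X$ and $Z'\subseteq Z$ be nonempty. In the order $Z\setminus Z'<X'<Z'<X\setminus X'$, with empty levels omitted, the ascending pairs of $X\times Z$ are exactly $X'\times Z'$. So $R$ and $A\times B$ are equally likely to meet $X'\times Z'$. The matrix with entries $\mathbf 1[A'\cap X'\ne\emptyset]$, indexed by nonempty $A',X'\subseteq X$, is invertible by inclusion–exclusion. So is its Kronecker product with the corresponding matrix for $Z$. These probabilities therefore determine the distribution of a random product set, and $R$ is distributed as $A\times B$.

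Now take $A'\subseteq X$ and $B'\subseteq Z$ with $|A'|,|B'|\ge2$. Since the star is plain, some $H_k$ produces $A'\times B'$ with positive probability. Adding or deleting one pair never turns $A'\times B'$ into another product subset of $X\times Z$. Hence $H_k$ has no edge with weight strictly between 0 and 1, and it produces only $A'\times B'$. Each of the $(2^a-a-1)(2^b-b-1)$ choices of $(A',B')$ thus needs its own term. ∎

## 5 Conclusions and Future Work

Reliability can be characterized by removing vertices, as Cohen and Zohar proposed, but the single graph $G_y$ must give way to a linear combination. Over all non-failing vertices of out-degree $b\ge1$, the worst-case number of terms is exactly $2b$. If the coefficients must be probabilities, the number can be exponential in the in-degree even when $b=2$.

For generic stars with $a=b\ge2$, we have not decided whether the optimum is $2d-1$ or $2d$. Our lower bounds also leave room for shorter rules when the two neighborhoods overlap, and for rules that are only approximately correct. It would be useful to know, in addition, how small $\sum_k|c_k|$ can be in a short rule, since this quantity controls how errors grow under repeated removal.
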